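# Spectral Identifiability for Symmetric Matrix-Valued Data: Double versus Symmetric Projection Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double and symmetric projection-averaging distances (DPCD and SPCD) compare random matrices through their bilinear and quadratic forms, respectively. Neither determines the law of a matrix. We ask whether they determine its spectrum. For symmetric matrices, a vanishing DPCD transfers the limiting spectral distribution, the edges and the gaps from any sufficiently concentrated ensemble to an otherwise arbitrary one. In particular, suppose that each bilinear form of a $p\times p$ matrix has the same law as under the Gaussian orthogonal ensemble (GOE). Then its eigenvalues are within $O(\sqrt{\log p/p})$ of the semicircle quantiles, and within $O(\log^2p/p)$ on average. No independence or invariance is assumed. The SPCD behaves differently. We characterize all limiting spectra compatible with GOE quadratic forms, and show that the largest eigenvalue can converge to any point of $[0,2.216\ldots]$.

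**Keywords:** matrix-valued data, projection averaging, determinant kernel, semicircle law, eigenvalue rigidity

## 1. Introduction

Symmetric matrix-valued observations, such as covariance matrices and weighted networks, are usually interpreted through their eigenvalues. A two-sample method for such data should therefore notice when two populations have different spectra.

Let $X$ and $Y$ be random elements of the space $\mathbb S_p$ of real symmetric $p\times p$ matrices. Liu, Li, You and Zhang (henceforth Liu et al.) proposed tests based on

$$\mathrm{DPCD}(X,Y)=E_{\alpha,\beta}\big|Ee^{i\alpha^TX\beta}-Ee^{i\alpha^TY\beta}\big|^2,\qquad \mathrm{SPCD}(X,Y)=E_{\alpha}\big|Ee^{i\alpha^TX\alpha}-Ee^{i\alpha^TY\alpha}\big|^2,$$

where $\alpha\sim N(0,\gamma I)$ and $\beta\sim N(0,I)$ are independent. They recommend the SPCD for symmetric data. Their Lemmas 1 and 2 assert that either family of projections determines the law of the matrix. This is not correct, as Proposition 1 below shows. The proofs infer the law of a sum of projections from the separate laws of its terms.

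This raises the question studied here: *if one of these distances vanishes, must $X$ and $Y$ still have the same spectrum?* The moment method cannot answer it, because even $E\operatorname{tr}Y^3$ is undetermined. Our contributions are the following.

(a) A vanishing DPCD preserves a nonrandom spectrum exactly. It preserves limiting spectra under superexponential concentration, and exponential concentration is not enough.

(b) For GOE bilinear forms, we obtain eigenvalue rigidity and averaged eigenvector delocalization. The eigenvalue bounds need only a one-sided small-ball inequality, under which they are optimal up to constants.

(c) We determine exactly which limiting spectra the SPCD confuses with the GOE.

Section 2 gives the basic identities and counterexamples, and Section 3 states the main theorems. Sections 4–6 contain related work, examples and a discussion. The proofs are in the Appendices.

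## 2. Methodology

For $A\in\mathbb S_p$, let $\lambda_1(A)\ge\dots\ge\lambda_p(A)$ be its eigenvalues and $u_j(A)$ corresponding orthonormal eigenvectors. For a probability measure $\nu$ on $\mathbb R$, put

$$\mu_A=\frac1p\sum_j\delta_{\lambda_j(A)},\qquad \chi_A(z)=\det(zI-A),\qquad U_\nu(z)=\int\log|z-t|\,d\nu(t).$$

Thus $|\chi_A|=\exp(pU_{\mu_A})$. We write $d$ for the bounded Lipschitz metric, and $\theta$ for a uniform unit vector independent of all matrices.

The GOE matrix $G$ has independent centred Gaussian entries on and above the diagonal, with variances $2/p$ and $1/p$, respectively. The semicircle law $\sigma$ has density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. Its quantiles $\tau_j$ are defined by $\sigma([\tau_j,2])=(j-\frac12)/p$. Positive constants $c,C$ may change from line to line.

### 2.1 The determinant kernel at scalar matrices

**Lemma 1** *(i) $\mathrm{DPCD}(X,Y)=0$ if and only if $X\beta\overset d=Y\beta$ for every $\beta\in\mathbb R^p$. Likewise, $\mathrm{SPCD}(X,Y)=0$ if and only if $\beta^TX\beta\overset d=\beta^TY\beta$ for every $\beta$.*

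*(ii) If $\mathrm{DPCD}(X,Y)=0$, then $E\operatorname{tr}X^2=E\operatorname{tr}Y^2$ and*

$$E|\chi_X(z)|^{-1}=E|\chi_Y(z)|^{-1}\qquad\text{for all }z\notin\mathbb R.\tag{1}$$

The kernel of Liu et al. is $\det\{I+\gamma(A-B)^T(A-B)\}^{-1/2}$. At $B=xI$, it is a constant multiple of $|\chi_A(x+i\gamma^{-1/2})|^{-1}$. So (1) compares the two kernel mean embeddings at scalar matrices.

### 2.2 What is and is not identified

**Proposition 1** *(i) For each $p\ge3$, there is a $Y$ with $\mathrm{DPCD}(G,Y)=0$ and $E\operatorname{tr}Y^3\ne E\operatorname{tr}G^3$.*

*(ii) There are matrices $X_p$ with $\|X_p\|\le1$ and $\mathrm{DPCD}(X_p,-X_p)=0$ whose spectral distributions converge to a non-symmetric law $\mu$. Moreover, for each $\epsilon>0$, $P\{d(\mu_{X_p},\mu)>\epsilon\}\le e^{-c(\epsilon)p}$ for large $p$.*

By (ii), the DPCD can vanish between ensembles with different deterministic limiting spectra. The next theorem shows that this is caused by fluctuations of the spectrum.

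**Theorem 1** *If $X$ has nonrandom eigenvalues and $\mathrm{DPCD}(X,Y)=0$, then $\mu_Y=\mu_X$ almost surely.*

## 3. Asymptotic properties

### 3.1 Limiting spectra under the DPCD

**Theorem 2** *Suppose that $\sup_p p^{-1}E\operatorname{tr}X_p^2<\infty$ and that, for a probability measure $\mu$ and every $\epsilon>0$,*

$$p^{-1}\log P\{d(\mu_{X_p},\mu)>\epsilon\}\to-\infty.\tag{2}$$

*Let $Y_p\in\mathbb S_p$ be any random matrices with $\mathrm{DPCD}(X_p,Y_p)=0$.*

*(i) We have $\mu_{Y_p}\to\mu$ in probability.*

*(ii) Suppose also that $P\{\operatorname{spec}X_p\not\subset S\}\le e^{-c_0p}$ for a compact set $S$, some $c_0>0$ and all large $p$. Then $P\{\operatorname{spec}Y_p\subset S'\}\to1$ for every open $S'\supset S$.*

By Proposition 1(ii), condition (2) cannot be weakened to exponential decay. If $\mu$ has compact support and (ii) applies to every compact neighbourhood of it, then $\operatorname{spec}Y_p$ converges to that support in Hausdorff distance, in probability.

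### 3.2 Rates and robustness

For the GOE, equality of laws can be replaced by an inequality. Say that $Y$ satisfies condition $(H_L)$, where $L\ge0$, if for all sufficiently small $\epsilon$,

$$P\{\|Y\theta-x\theta\|\le\epsilon\}\le e^L\,P\{\|G\theta-x\theta\|\le\epsilon\}\qquad\text{for all }x\in\mathbb R.$$

By Lemma 1, $\mathrm{DPCD}(G,Y)=0$ implies $(H_0)$. The constants in the next theorem are absolute.

**Theorem 3** *Let $p\ge3$ and $L+\log p\le M\le p$.*

*(i) If $Y$ satisfies $(H_L)$, then with probability at least $1-pe^{L-M}$ its eigenvalues satisfy*

$$\max_j|\lambda_j-\tau_j|\le C\sqrt{M/p},\qquad \sum_j|\lambda_j-\tau_j|\le CM\log(2p/M).\tag{3}$$

*(ii) Suppose that $\mathrm{DPCD}(G,Y)=0$. Let $\Psi$ be an even continuous function on the unit sphere with $Ee^{\Psi(\theta)}\le1$. Then $p^{-1}\sum_j\Psi(u_j(Y))\le CM$ with probability at least $1-2pe^{-M}$.*

*(iii) For even $p$ and $C\log p\le L\le p$, there is a $Y$ satisfying $(H_L)$ for which the left-hand sides in (3) are almost surely at least $c\sqrt{L/p}$ and $cL\log(2p/L)$.*

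Thus the semicircle law, and convergence of the extreme eigenvalues to $\pm2$, hold whenever $L=o(p)$.

Jensen's inequality gives $Ee^{p\theta_1^2/4}\le Ee^{g^2/4}=\sqrt2$ for $g\sim N(0,1)$. We may therefore take $\Psi(u)=p\|u\|_\infty^2/4-\log(2p)$. With $M=2\log p$, this gives the following.

**Corollary 1** *Suppose that $\alpha^TY\beta\overset d=\alpha^TG\beta$ for each fixed pair $\alpha,\beta$. Then, with probability at least $1-3/p$,*

$$\max_j|\lambda_j-\tau_j|\le C\sqrt{\frac{\log p}p},\qquad \frac1p\sum_j|\lambda_j-\tau_j|\le \frac{C\log^2p}{p},\qquad \frac1p\sum_j\|u_j\|_\infty^2\le\frac{C\log p}p.$$

Hence the Wasserstein distance $W_1(\mu_Y,\sigma)$ is $O(\log^2p/p)$, whereas no measure with $p$ atoms achieves $o(1/p)$. The eigenvector bound has the same order as for the GOE itself.

### 3.3 Limiting spectra under the SPCD

For a probability measure $\mu$ on a compact interval $[l,r]$, define

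$$\mathcal I(a)=\sup_s\int\log\{1-s(t-a)\}\,d\mu(t).$$

The supremum is over the *admissible* $s\in\mathbb R$, meaning those with $1-s(t-a)>0$ for all $t\in[l,r]$.

**Theorem 4** *The following are equivalent.*

*(i) There are $Y_p\in\mathbb S_p$ with $\mathrm{SPCD}(G,Y_p)=0$ and $(\mu_{Y_p},\lambda_p(Y_p),\lambda_1(Y_p))\to(\mu,l,r)$ in probability.*

*(ii) $\mathcal I(a)\ge a^2/2$ for every $a\in\mathbb R$.*

*The values of $r$ that occur form the interval $[0,r_*]$, where*

$$r_*=\min_{0<u<1}u^{-1}\sqrt{-2\log(1-u)}=2.216\ldots.$$

For example, $\mu=\frac12(\delta_{-1}+\delta_1)$ on $[-1,1]$ has $\mathcal I(a)=-\frac12\log(1-a^2)$ for $|a|<1$, and $\mathcal I(a)=\infty$ otherwise. So a matrix whose eigenvalues are all near $\pm1$ with high probability can have exactly the quadratic forms of the GOE.

## 4. Related Works

**Projections.** Directions lying in an algebraic hypersurface need not determine a distribution; see Cuesta-Albertos et al. (2007). Proposition 1(i) is an instance of that principle. Mitra (1969) showed that quadratic forms do not characterize the Wishart law. Meckes and Meckes (2017) showed that low-dimensional marginals of a randomly rotated matrix are approximately Gaussian for almost any prescribed spectrum. Approximate agreement of that kind therefore cannot replace $(H_L)$.

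**Dependent entries.** Semicircle laws are known under sparse dependence (Schenker and Schulz-Baldes, 2005), conditional moment assumptions (Götze et al., 2012), and decay of mixed moments (Hochstättler et al., 2014). Erdős et al. (2019) prove local laws under bounds on joint cumulants. These hypotheses constrain arbitrarily many rows and columns jointly. Similarly, the Fourier criteria of Bufetov and Gorin (2019), in a discrete setting, use arbitrarily many variables. Corollary 1 uses one matrix–vector product at a time. We know of no earlier semicircle law or edge theorem under such a hypothesis.

**Techniques.** Lemma 3 is a Kac–Rice computation for the critical points of a quadratic form on the sphere, as in Auffinger et al. (2013). We weight each critical point by its inverse Jacobian, so that no conditional law of the Hessian is needed.

Lemma 5 belongs to the discrepancy theory of Erdős and Turán (1950). Totik (1993) uses lower bounds on $|\chi'|$ at zeros confined to an interval, together with an upper bound on $|\chi|$. See also Blatt and Mhaskar (1993) for bounds in terms of potentials. Our version has an external field and assumes neither confinement nor an upper bound.

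The large-deviation estimates behind Theorem 4 are a form of the rank-one spherical integral asymptotics of Guionnet and Maïda (2005). The additional step there is the construction of exactly Gaussian quadratic forms.

## 5. Examples

**Example 1 (Covariance matrices)** Let $Z$ be an $n\times p$ standard Gaussian matrix, let $X=Z^TZ/n$, and let $p/n\to y\in(0,1)$. Condition (2) holds with the Marchenko–Pastur law (Guionnet and Zeitouni, 2000). Eigenvalues outside a neighbourhood of its support have exponentially small probability (Davidson and Szarek, 2001).

By Theorem 2, every $Y$ with $\mathrm{DPCD}(X,Y)=0$ has the Marchenko–Pastur limit, and its extreme eigenvalues tend to $(1\pm\sqrt y)^2$. In contrast, the SPCD vanishes between $X$ and the scalar matrix $X_{11}I$.

**Example 2 (Unstructured matrices)** Symmetry matters. Let $Z$ be a square standard Gaussian matrix and $O$ an independent Haar orthogonal matrix. Then $Z$ and $\|Ze_1\|O$ have the same bilinear laws, although all singular values of the latter coincide.

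Squaring the kernel removes this example. The squared kernel is the characteristic function of $\alpha_1\beta_1^T+\alpha_2\beta_2^T$, so its distance vanishes only if all projections of rank at most two agree in law. Every bilinear form of $\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$ is such a projection of $Z$. Theorems 1 and 2 then apply to singular values.

## 6. Discussion

For concentrated symmetric ensembles, the DPCD identifies the limiting spectrum and the SPCD does not. As far as identifiability is concerned, this reverses the preference of Liu et al. The same comparison holds for their logarithmic distances, by applying the theorems to matrix logarithms.

These results concern population distances and do not bound finite-sample power. Also, Theorem 3(iii) proves optimality under $(H_L)$ only. Whether the exponent $1/2$ in Corollary 1 can be improved when the DPCD vanishes exactly remains open.

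## Appendix A: Proofs of the main results

Write $V(x)=x^2/4-1/2$. Lemmas 2–5 are stated and proved in Appendix B.

**Proof of Lemma 1.** The Gaussian weights have full support and characteristic functions are continuous. This gives (i), after scaling $\alpha$ and taking complex conjugates in the case of the SPCD. Part (ii) follows from $\operatorname{tr}A^2=\sum_j\|Ae_j\|^2$ and

$$|\chi_A(x+i\eta)|^{-1}=(2\pi)^{-p/2}\int\exp\{-\tfrac12\|A\beta-x\beta\|^2-\tfrac12\eta^2\|\beta\|^2\}\,d\beta.\qquad\blacksquare$$

**Proof of Proposition 1.** For symmetric $A$, we have $\alpha^TA\beta=\operatorname{tr}(AT)$, where $T=(\alpha\beta^T+\beta\alpha^T)/2$ has rank at most two.

(i) Let $\Omega=\det\big(\frac{1+\delta_{jk}}2\,\partial/\partial a_{jk}\big)_{j,k\le3}$. It annihilates $e^{i\operatorname{tr}(AT)}$ when $\operatorname{rank}T\le2$, and $\Omega\operatorname{tr}A^3=3/2$. Choose $\psi\in C_c^\infty(\mathbb S_p)$ with $\int\psi\ne0$, and add a small multiple of $\Omega\psi$ to the GOE density. Integration by parts shows that the result is a probability density with the stated properties.

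(ii) Let $O$ be Haar distributed on $SO(3)$, and let $B=(O+O^T)/2$. A half-turn $R$ about an axis orthogonal to $\alpha$ and $\beta$ satisfies $RT=-T$. Since $OR\overset d=O$, the variable $\alpha^TB\beta=\operatorname{tr}(OT)$ is symmetric.

Let $X_p$ be block diagonal with $\lfloor p/3\rfloor$ independent copies of $B$, padded with zeros. Its bilinear forms are sums of independent symmetric variables, so $\mathrm{DPCD}(X_p,-X_p)=0$. Hoeffding's inequality gives exponential concentration around $\mu=E\mu_B$. The eigenvalues of $B$ are $1,\cos\phi,\cos\phi$, where the rotation angle $\phi$ has a density. Thus $\mu(\{1\})=1/3$ and $\mu(\{-1\})=0$. ∎

**Proof of Theorem 1.** The measure $\bar\mu=E\mu_Y$ has finite second moment. By (1) and Jensen's inequality,

$$e^{-pU_{\mu_X}(x+i)}=Ee^{-pU_{\mu_Y}(x+i)}\ge e^{-pU_{\bar\mu}(x+i)}.$$

Lemma 2 gives $\bar\mu=\mu_X$, so Jensen's inequality is an equality. Hence, almost surely, $U_{\mu_Y}(x+i)=U_{\mu_X}(x+i)$ for all rational $x$, and then for all real $x$. Apply Lemma 2 again. ∎

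**Proof of Theorem 2.** We omit the index $p$.

(i) By Fatou's lemma, $\mu$ has finite second moment. The functional $\nu\mapsto U_\nu(x+i)$ is nonnegative and weakly lower semicontinuous. So (2) gives

$$Ee^{-pU_{\mu_X}(x+i)}\le e^{-pU_\mu(x+i)+o(p)}.$$

By (1) and Markov's inequality, for each $x\in\mathbb R$ and $\delta>0$,

$$P\{U_{\mu_Y}(x+i)<U_\mu(x+i)-\delta\}\to0.\tag{4}$$

The set $\mathcal M_R=\{\nu:\int t^2d\nu\le R\}$ is weakly compact, and $\nu\mapsto U_\nu(x+i)$ is continuous on it. By Lemma 2, the compact set $\{\nu\in\mathcal M_R:d(\nu,\mu)\ge\epsilon\}$ is covered by finitely many relatively open sets of the form in (4). Finally, $P\{\mu_Y\notin\mathcal M_R\}\le C/R$ by Lemma 1. Let $p\to\infty$ and then $R\to\infty$.

(ii) Fix $x_0\in(\mathbb R\cup\{\infty\})\setminus S$. By compactness, it suffices to exclude eigenvalues of $Y$ from a neighbourhood of $x_0$. Put

$$\ell(w,t)=\begin{cases}x_0+b(w+i)-t,&x_0\in\mathbb R,\\ 1+b(w+i)t,&x_0=\infty.\end{cases}$$

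For suitable small $b,\eta>0$, we have $|\ell(w,t)|\ge\eta$ both when $|w|\le4$ and $t\in S$, and when $|w|\le1/2$ and $t\in\mathbb R$.

Since $\mu(S)=1$, there is a holomorphic $g$ on $|w|<4$ with $\operatorname{Re}g(w)=\int\log|\ell(w,t)|\,d\mu(t)$. Define

$$B_A(w)=e^{-pg(w)}\prod_j\ell(w,\lambda_j(A)),\qquad F_A(w)=B_A(w)^{-1/2}=\sum_{k\ge0}a_k(A)w^k.$$

The second definition is valid for $|w|<1$, where $B_A$ has no zeros. Either branch may be used. There $|F_A(w)|^2$ is a deterministic multiple of $|\chi_A(z)|^{-1}$ for a nonreal $z=z(w)$. Integrate (1) over circles $|w|=s<1$, use Parseval's identity, and compare powers of $s$. This gives

$$E|a_k(Y)|^2=E|a_k(X)|^2\qquad(k\ge0).$$

Fix $\delta>0$. The function

$$J(w,\nu)=\int\log\max\{|\ell(w,t)|,\eta\}\,d\nu(t)-\operatorname{Re}g(w),\qquad |w|\le3,$$

is jointly lower semicontinuous, is bounded below, and vanishes at $\nu=\mu$. So $J\ge-\delta$ for all $|w|\le3$ and all $\nu$ in some neighbourhood $\mathcal N$ of $\mu$. It follows that

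$$|F_X(w)|^2\le e^{\delta p}+C^p\,1\{\mu_X\notin\mathcal N\}\qquad(|w|\le1/2).$$

When $\operatorname{spec}X\subset S$, the function $F_X$ extends holomorphically to $|w|<4$, and the same bound holds for $|w|\le3$. Cauchy's estimates and (2) give, for large $p$ and all $k$,

$$E|a_k(Y)|^2\le2e^{\delta p}\big(9^{-k}+4^ke^{-c_0p}\big).$$

Let $N=\lfloor c_0p/\log36\rfloor$ and $T(w)=\sum_{k\le N}a_k(Y)w^k$. Then $E|a_k(Y)|$ is at most $2e^{\delta p/2}3^{-k}$ for $k\le N$, and at most $2e^{\delta p/2}2^k$ for every $k$. With probability tending to one, therefore,

$$\sup_{|w|\le3}|T|\le e^{\delta p},\qquad \sup_{|w|\le1/4}|F_Y-T|\le e^{\delta p}2^{-N},\qquad \sup_{|w|\le3}|B_Y|\le e^{\delta p}.$$

The last bound follows from (i) and the continuity of $J$ on $\{|w|\le3\}\times\mathcal M_R$.

Since $B_YF_Y^2=1$, the holomorphic function $H=B_YT^2-1$ is bounded by $3e^{3\delta p}2^{-N}$ on $|w|\le1/4$. It is bounded by $2e^{3\delta p}$ on $|w|\le3$. Hadamard's three-circles theorem gives

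$$\sup_{|w|\le2}|H|\le3e^{3\delta p}\,2^{-N\log(3/2)/\log12}.$$

For small $\delta$, the right-hand side tends to zero, so $B_Y$ has no zero in $|w|\le2$. This excludes eigenvalues $t$ with $|t-x_0|\le b$, or with $|t|\ge1/b$ when $x_0=\infty$. ∎

**Proof of Theorem 3.** For a fixed unit vector $u$, we have $Gu\sim N(0,(I+uu^T)/p)$. With $N_\epsilon$ as in Lemma 3, it follows that as $\epsilon\to0$,

$$N_\epsilon P\{\|Gu-xu\|\le\epsilon\}\to c_pe^{-pV(x)},\qquad c_p=\frac{(p/2e)^{p/2}}{\sqrt2\,\Gamma(p/2)},\tag{5}$$

uniformly in $u$ and in bounded $x$. Stirling's bounds give $c\le c_p\le\sqrt{p/(8\pi)}$.

Take $\Psi=0$ in case (i), and $L=0$ in case (ii). Apply Lemma 3 to $f(x)e^{\Psi(u)}$, where $f\ge0$ is continuous and compactly supported. Take expectations, and use Fatou's lemma, the hypothesis on $Y$, and (5). Letting $f$ increase to $e^{pV(x)}/(1+x^2)$ gives

$$E\sum_j\frac{\exp\{\Psi(u_j)+pV(\lambda_j)\}}{(1+\lambda_j^2)\,|\chi_Y'(\lambda_j)|}\le\pi c_pe^L\le pe^L.$$

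In particular, the spectrum is almost surely simple. By Markov's inequality, with probability at least $1-pe^{L-M}$,

$$\Psi(u_j)\le M+\log(1+\lambda_j^2)+\log|\chi_Y'(\lambda_j)|-pV(\lambda_j)\qquad\text{for all }j.\tag{6}$$

(i) With $\Psi=0$, inequality (6) is the hypothesis of Lemma 5, which gives (3).

(ii) Intersect the events (6) for $0$ and for $\Psi$. The eigenvalues are then bounded by $C$. Sum (6) over $j$ and use (10).

(iii) Put $\lambda_j=\operatorname{sgn}(\tau_j)(\tau_j^2+L/p)^{1/2}$ and $A=\operatorname{diag}(\lambda_j)$. Let $Y=A+\zeta I$, with $\zeta$ uniform on $[0,1/p]$.

The quantiles are symmetric about zero. With $Q$ as in Lemma 4, this gives $|\chi_A'(\lambda_j)|=|Q'(\tau_j)|\,|\lambda_j/\tau_j|$. Also, $pV(\lambda_j)=pV(\tau_j)+L/4$. Lemma 4 therefore yields

$$\sum_je^{pV(\lambda_j)}/|\chi_A'(\lambda_j)|\le p^Ce^{L/4}.$$

For small $\epsilon$, the left-hand side of $(H_L)$ vanishes if $|x|>4$. For $|x|\le4$, Lemma 3 gives

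$$N_\epsilon e^{pV(x)}P\{\|Y\theta-x\theta\|\le\epsilon\}\le CpN_\epsilon\int e^{pV(y)}P\{\|A\theta-y\theta\|\le\epsilon\}\,dy\le p^Ce^{L/4}.$$

By (5), $(H_L)$ holds when $L\ge C\log p$.

Finally, the $k$th smallest positive quantile is at most $Ck/p$. Its displacement is therefore at least $(L/p)/(Ck/p+\sqrt{L/p})$. Taking $k=1$ gives the first lower bound, and summing over $k\le p/2$ gives the second. ∎

**Proof of Theorem 4.** *(i) implies (ii).* We have $\theta^TY_p\theta\sim N(0,2/p)$. Given $Y_p$, this variable has mean $p^{-1}\operatorname{tr}Y_p$ and variance at most $2\|Y_p\|^2/p$. Hence $\mu$ has mean zero.

By symmetry, it suffices to treat $a>0$. If $a\ge r$, letting $s\to\infty$ shows that $\mathcal I(a)=\infty$. Otherwise put $s_0=1/(r-a)$ and

$$\phi(s)=\int\log\{1-s(t-a)\}\,d\mu(t),\qquad 0\le s<s_0.$$

This function is concave, with $\phi'(0)=a$. Fix $s$ with $\phi'(s)\ge0$, and fix $b>s_0\phi'(s)$.

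Consider any deterministic sequence $A_p$ with limiting spectral data $(\mu,l,r)$. For independent standard normal variables $g_j$,

$$P\{\theta^TA_p\theta\ge a\}=P\Big\{\sum_j(\lambda_j-a)g_j^2\ge0\Big\}.$$

Change measure so that $g_1\sim N(\sqrt{bp},1)$ and, for $j\ge2$, $g_j\sim N(0,\{1-s(\lambda_j-a)\}^{-1})$. Under the new measure, the sum divided by $p$ tends in probability to $b/s_0-\phi'(s)>0$. The log-likelihood ratio divided by $p$ tends to $\{b+\phi(s)-s\phi'(s)\}/2$. Thus

$$P\{\theta^TA_p\theta\ge a\}\ge\exp\big[-\tfrac p2\{b+\phi(s)-s\phi'(s)\}-o(p)\big].$$

The sequence was arbitrary, so this bound is uniform over shrinking neighbourhoods of $(\mu,l,r)$. These can be chosen to contain the spectral data of $Y_p$ with probability at least $1/2$. Compare with $P\{\theta^TY_p\theta\ge a\}\le e^{-pa^2/4}$, and let $b\downarrow s_0\phi'(s)$. We obtain

$$a^2/2\le\phi(s)+(s_0-s)\phi'(s).$$

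Take $s$ to be a zero of $\phi'$ if there is one, and otherwise let $s\uparrow s_0$. Since $0\le\phi'(s)\le a$, both cases give $a^2/2\le\mathcal I(a)$.

*(ii) implies (i).* By Jensen's inequality, $\mathcal I$ vanishes at the mean of $\mu$, so that mean is zero. Let $v$ be the variance. If $v>0$ and $a$ is small, then $\{1-s(t-a)\}(1+at/v)$ is positive and has $\mu$-integral one for every admissible $s$. Jensen's inequality gives

$$\mathcal I(a)\le-\int\log(1+at/v)\,d\mu(t)=\frac{a^2}{2v}+O(|a|^3).$$

Hence $v\le1$.

Choose deterministic traceless $A_p$ with limiting spectral data $(\mu,l,r)$. By the central limit theorem, $\xi_p=\sqrt{p/2}\,\theta^TA_p\theta$ converges in law to $N(0,v)$. Fix $\kappa\in(0,1)$. We claim that, for large $p$,

$$P\{\theta^TA_p\theta\ge a\}\le e^{-\kappa pa^2/4}\qquad\text{for all }a>0.\tag{7}$$

Chernoff's inequality bounds the left-hand side by $\exp[-\frac p2\int\log\{1-s(t-a)\}\,d\mu_{A_p}]$, for every $s\ge0$ for which the logarithms are defined. There are three ranges of $a$.

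- For $a$ below a small fixed $a_0$, take $s=a$. The integral is $a^2\{1-v/2+o(1)+O(a)\}\ge\kappa a^2/2$.
- Cover $[a_0,r+1]$ by a finite geometric grid of ratio $\kappa^{-1/4}$. At each grid point $a'$, (ii) supplies an admissible $s$ whose $\mu$-integral exceeds $\sqrt\kappa\,a'^2/2$. This $s$ is positive by Jensen's inequality. Convergence of the spectral data and monotonicity of the probability in $a$ give (7).
- For $a>r+1$, the probability is zero for large $p$.

The lower tail is treated in the same way. Hence $P\{|\kappa\xi_p|\ge y\}\le2e^{-y^2/(2\kappa)}$ for all $y>0$.

Write $\varphi_w$ for the $N(0,w)$ density. Let $\zeta$ be an independent variable with a continuous density $h\le\kappa^{-1}\varphi_{1-\kappa^2v}$, supported in some interval $[-K,K]$. The density $k_p$ of $\kappa\xi_p+\zeta$ converges locally uniformly to a function bounded by $\kappa^{-1}\varphi_1$. For $|y|>K$,

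$$k_p(y)\le2\|h\|_\infty e^{-(|y|-K)^2/(2\kappa)},$$

and this is below $\varphi_1(y)$ outside a fixed compact set. So $\kappa^2k_p\le\varphi_1$ everywhere for large $p$.

Let $\zeta'$ have density $(\varphi_1-\kappa^2k_p)/(1-\kappa^2)$, and let $O$ be an independent Haar orthogonal matrix. Define the mixture

$$Y_p=\begin{cases}\kappa OA_pO^T+\sqrt{2/p}\,\zeta I&\text{with probability }\kappa^2,\\ \sqrt{2/p}\,\zeta'I&\text{with probability }1-\kappa^2.\end{cases}$$

Then $u^TY_pu\sim N(0,2/p)$ exactly, for every unit vector $u$. Letting $\kappa\uparrow1$ sufficiently slowly with $p$ proves (i).

*The range of $r$.* Mean zero forces $r\ge0$. For $0<a<r$, Jensen's inequality gives $\mathcal I(a)\le-\log(1-a/r)$, so (ii) forces $r\le r_*$. For $\mu=\delta_0$ and $l=0$, this bound is an equality, and $\mathcal I(a)=\infty$ at every other nonzero $a$. So each $r\in[0,r_*]$ occurs. ∎

## Appendix B: Lemmas 2–5

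**Lemma 2** *Let $\mu,\nu$ be probability measures with finite second moments. If $U_\nu(x+i)\ge U_\mu(x+i)$ for all real $x$, then $\nu=\mu$.*

**Proof** Put $\psi_R(t)=\int_{-R}^R(\log|x+i-t|-\log|x+i|)\,dx$. Then $\psi_R(0)=\psi_R'(0)=0$ and

$$\psi_R''(t)=\frac{R-t}{1+(R-t)^2}+\frac{R+t}{1+(R+t)^2}.$$

Thus $|\psi_R(t)|\le t^2/2$, and $\psi_R\to0$ pointwise as $R\to\infty$. By dominated convergence,

$$\int_{-R}^R(U_\nu-U_\mu)(x+i)\,dx=\int\psi_R\,d(\nu-\mu)\to0.$$

The integrand on the left is continuous and nonnegative, so it vanishes. Differentiating in $x$ shows that the Stieltjes transforms of $\mu$ and $\nu$ have equal real parts on $\operatorname{Im}z=1$. These real parts are bounded and harmonic above that line, so they agree there too. Both transforms vanish at $i\infty$, so they coincide. ∎

**Lemma 3** *Let $N_\epsilon$ be the area of the unit sphere of $\mathbb R^p$ divided by twice the volume of a ball of radius $\epsilon$. Let $A\in\mathbb S_p$, and let $f(x,u)\ge0$ be continuous and even in the unit vector $u$. Then, with the convention $0/0=0$,*

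$$\liminf_{\epsilon\to0}N_\epsilon\int E\big[f(x,\theta)\,1\{\|A\theta-x\theta\|\le\epsilon\}\big]\,dx\ge\sum_j\frac{f(\lambda_j,u_j)}{|\chi_A'(\lambda_j)|}.$$

*If the spectrum is simple, the limit exists and equality holds.*

**Proof** The map $(x,u)\mapsto Au-xu$ vanishes at the $2p$ distinct points $(\lambda_j,\pm u_j)$. Its Jacobian at these points has absolute value $|\chi_A'(\lambda_j)|$. Take disjoint neighbourhoods of them, rescale local coordinates by $1/\epsilon$, and apply Fatou's lemma. This also covers a singular differential, for which the preimage of the open unit ball has infinite volume. For a simple spectrum there are no other zeros, and the inverse function theorem gives equality. ∎

For the remaining lemmas, write $U=U_\sigma$. We use the classical facts that $U=V$ on $[-2,2]$, and that

$$(V-U)'(x)=\tfrac12\sqrt{x^2-4}\qquad(x\ge2).$$

In particular, $U\le V$ on $\mathbb R$. Splitting $[-2,2]$ into $p$ intervals of equal $\sigma$-mass also gives, with TV denoting total variation,

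$$\Big|\sum_jh(\tau_j)-p\int h\,d\sigma\Big|\le\mathrm{TV}_{[-2,2]}(h).\tag{8}$$

**Lemma 4** *The polynomial $Q(z)=\prod_j(z-\tau_j)$ satisfies $\log|Q(x)|\le pV(x)+C\log p$ for all real $x$, and $\log|Q'(\tau_j)|\ge pV(\tau_j)-C\log p$ for all $j$.*

**Proof** By (8), $\log|Q(x+i/p)|=pU(x+i/p)+O(\log p)$, uniformly in $x$. The density of $\sigma$ is at most $1/\pi$, so $0\le U(x+i/p)-U(x)\le1/p$. Since $|Q(x)|\le|Q(x+i/p)|$, the first claim follows.

The density bound also gives $|\tau_j-\tau_k|\ge\pi|j-k|/p$. Hence

$$|Q(\tau_j+i/p)|\le|Q'(\tau_j)|\prod_{k\ne j}\{1+(j-k)^{-2}\}^{1/2}\le C|Q'(\tau_j)|,$$

which proves the second claim. ∎

**Lemma 5** *Let $p\ge3$ and $\log p\le M\le p$. Let $\lambda_1>\dots>\lambda_p$ and $\chi(z)=\prod_j(z-\lambda_j)$, and suppose that*

$$\log|\chi'(\lambda_j)|\ge pV(\lambda_j)-M-\log(1+\lambda_j^2)\qquad\text{for all }j.\tag{9}$$

*Then (3) holds, and*

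$$\sum_j\{\log|\chi'(\lambda_j)|-pV(\lambda_j)\}\le CpM.\tag{10}$$

**Proof** Put $\Delta=\sqrt{M/p}$ and $\rho=\max(2,|\lambda_1|,|\lambda_p|)$. Since $|\chi'(\lambda_j)|\le(2\rho)^{p-1}$, applying (9) to a root of largest modulus shows that $\rho\le C$.

*Step 1: Fourier coefficients.* Write $\lambda_j=\rho\cos\phi_j$ and $\tau_j=\rho\cos\psi_j$, with angles in $[0,\pi]$. For $0<|w|<1$, let $z(w)=\rho(w+w^{-1})/2$, so that

$$z(w)-\rho\cos\phi=\frac\rho{2w}(1-we^{i\phi})(1-we^{-i\phi}).$$

Hence $|z(w)-\lambda_j|\ge(1-|w|)^2$, and

$$f(w):=\log\frac{Q(z(w))}{\chi(z(w))}=\sum_{k\ge1}f_kw^k,\qquad f_k=\frac2k\sum_j(\cos k\phi_j-\cos k\psi_j).$$

By (9) and Lemma 4, each residue in the partial fraction expansion

$$\frac{Q(z)}{\chi(z)}=1+\sum_j\frac{Q(\lambda_j)}{\chi'(\lambda_j)(z-\lambda_j)}$$

has modulus at most $e^{CM}$. Therefore

$$\operatorname{Re}f(w)\le CM-2\log(1-|w|).\tag{11}$$

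Carathéodory's inequality gives $|f_k|s^k\le2\max_{|w|=s}\operatorname{Re}f$. Taking $s=1-1/(2k)$ yields

$$|f_k|\le C(M+\log k).\tag{12}$$

*Step 2: the edge.* We show that $\kappa:=\rho-2\le C\Delta$. We may assume that $\kappa\ge p^{-1/2}$ and, by symmetry, that $\rho=\lambda_1$. Put $\delta=\kappa/2$, $y=\rho+\delta$, and

$$h(t)=\log(y-t)-\frac{\delta}{y-t}.$$

Concavity of the logarithm gives $\log(\rho-t)\le h(t)$. On $[-\rho,\rho]$, the function $h$ is monotone and $|h|\le C\log p$.

Write $y=z(w)$ with $0<w<1$. Then $|z'(w)|\ge1-w\ge c\sqrt\kappa$. By (12), $|f(w)|\le CM/(1-w)$ and $|f'(w)|\le CM/(1-w)^2$. Hence

$$\Big|\sum_j\{h(\tau_j)-h(\lambda_j)\}\Big|=\Big|f(w)-\delta\frac{f'(w)}{z'(w)}\Big|\le\frac{CM}{\sqrt\kappa}.$$

Together with (8), this gives

$$\log|\chi'(\rho)|\le\sum_{j\ge2}h(\lambda_j)\le p\{U(y)-\delta U'(y)\}+CM/\sqrt\kappa.$$

Let $g=V-U$. On $[2,\infty)$, the derivative $g'$ is concave and $g(2)=g'(2)=0$. So $g(y)\ge\frac12(y-2)g'(y)=\frac34\kappa g'(y)$, and hence $g(y)-\delta g'(y)\ge\kappa^{3/2}/4$. Convexity of $V$ gives $V(y)-\delta V'(y)\le V(\rho)$. Thus

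$$\log|\chi'(\rho)|\le pV(\rho)-p\kappa^{3/2}/4+CM/\sqrt\kappa.$$

Comparison with (9) yields $p\kappa^2\le CM$.

*Step 3: the maximal displacement.* On $(0,\pi)$, let

$$D(\omega)=\#\{j:\phi_j\le\omega\}-\#\{j:\psi_j\le\omega\},$$

and extend $D$ to an odd $2\pi$-periodic function. Its Fourier series is $\pi^{-1}\sum_kf_k\sin k\omega$.

For $1/(2p)\le s\le1$, let $K_s$ be the symmetric triangular probability density on $[0,s]$. Its Fourier transform at $k$ has modulus at most $\min\{1,16/(ks)^2\}$. By (12),

$$\Big|\int D(\omega\pm t)K_s(t)\,dt\Big|\le CM/s.$$

The function $D$ decreases only at the points $\pm\psi_j$ modulo $2\pi$, by one unit at each. In the angular variable, $\sigma$ has density at most $C\sin^2\omega$. So at most $C+Cps(\sin\omega+s)^2$ of these points lie within distance $s$ of a given $\omega\in(0,\pi)$. Comparing $D(\omega)$ with its averages to the right and to the left gives

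$$|D(\omega)|\le CM/s+Cps(\sin\omega+s)^2.$$

The choice $s=\Delta/(\sin\omega+\sqrt\Delta)$ yields

$$|D(\omega)|\le Cp\Delta(\sin\omega+\sqrt\Delta).\tag{13}$$

Fix $j$. Let $\bar\lambda$ be the point of $[-2,2]$ nearest to $\lambda_j$, and put $a=2-|\bar\lambda|$ and $b=|\bar\lambda-\tau_j|$. By Step 2, $|\lambda_j-\bar\lambda|\le C\Delta$ and $\sin^2\phi_j\le a+C\Delta$. Let $\omega\to\phi_j$ in (13), and note that $1/p\le\Delta^{3/2}$. The $\sigma$-mass between $\bar\lambda$ and $\tau_j$ is then at most $C\Delta\sqrt{a+\Delta}$.

The density of $\sigma$ is concave on $[-2,2]$. It is at least $c\sqrt a$ at $\bar\lambda$, and at least $c\sqrt b$ midway between $\bar\lambda$ and $\tau_j$. So the same mass is at least $cb\sqrt{a+b}$. It follows that $b\le C\Delta$, which proves the first bound in (3).

*Step 4: the total displacement.* Let $s=1-(M/2p)^2$. On $|w|=s$, the function $\operatorname{Re}f$ has mean zero and is at most $CM$, by (11). Its $L^1$ norm is therefore at most $CM$.

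The function $\operatorname{Im}f(s^2e^{i\omega})$ is the convolution of $\operatorname{Re}f(se^{i\omega})$ with the conjugate Poisson kernel of radius $s$. That kernel has normalized $L^1$ norm $\frac2\pi\log\frac{1+s}{1-s}$. Also, $\operatorname{Im}f(s^2e^{i\omega})=\pi(P_{s^2}*D)(\omega)$, where $P_{s^2}$ is the normalized Poisson kernel. Hence

$$\|P_{s^2}*D\|_1\le CM\log(2p/M).$$

The variation of $D$ over a period is at most $4p$, so

$$\|P_{s^2}*D-D\|_1\le4p\int_{-\pi}^\pi|t|P_{s^2}(t)\,dt\le Cp\sqrt{1-s}\le CM.$$

The second bound in (3) follows, because $\sum_j|\lambda_j-\tau_j|\le\rho\sum_j|\phi_j-\psi_j|=\rho\int_0^\pi|D|$.

*Step 5: proof of (10).* Let $m=\sum_j\lambda_j^2$. Since $m-\sum_j\tau_j^2=\rho^2f_2/2$, (8) and (12) give $|m-p|\le CM$. The inequality of Schur (1918) states that, for any real numbers $\lambda_j$ with sum of squares $m$,

$$\prod_{j<k}(\lambda_j-\lambda_k)^2\le\Big\{\frac m{p(p-1)}\Big\}^{p(p-1)/2}\prod_{k=1}^pk^k.$$

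The left-hand side equals $\prod_j|\chi'(\lambda_j)|$. Using $\sum_{k\le p}k\log k=\frac12p^2\log p-\frac14p^2+O(p\log p)$, we obtain

$$\sum_j\log|\chi'(\lambda_j)|\le-p^2/4+CpM.$$

Finally, $p\sum_jV(\lambda_j)=pm/4-p^2/2\ge-p^2/4-CpM$. Subtracting proves (10). ∎

## References

A. Auffinger, G. Ben Arous, and J. Černý. Random matrices and complexity of spin glasses. *Communications on Pure and Applied Mathematics*, 66, 2013.

H.-P. Blatt and H. N. Mhaskar. A general discrepancy theorem. *Arkiv för Matematik*, 31:219–246, 1993.

A. Bufetov and V. Gorin. Fourier transform on high-dimensional unitary groups with applications to random tilings. *Duke Mathematical Journal*, 168, 2019.

J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20, 2007.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

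L. Erdős, T. Krüger, and D. Schröder. Random matrices with slow correlation decay. *Forum of Mathematics, Sigma*, 7, 2019.

P. Erdős and P. Turán. On the distribution of roots of polynomials. *Annals of Mathematics*, 51, 1950.

F. Götze, A. Naumov, and A. Tikhomirov. Semicircle law for a class of random matrices with dependent entries. arXiv:1211.0389, 2012.

A. Guionnet and M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *Journal of Functional Analysis*, 222, 2005.

A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5, 2000.

W. Hochstättler, W. Kirsch, and S. Warzel. Semicircle law for a matrix ensemble with dependent entries. arXiv:1401.6636, 2014.

J. Liu, J. Li, J. You, and R. Zhang. Two-sample robust nonparametric tests for matrix-valued data: a double projection-averaging method. Manuscript.

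E. S. Meckes and M. W. Meckes. Random matrices with prescribed eigenvalues and expectation values for random quantum states. arXiv:1711.02710, 2017.

S. K. Mitra. Some characteristic and noncharacteristic properties of the Wishart distribution. *Sankhyā A*, 31, 1969.

J. H. Schenker and H. Schulz-Baldes. Semicircle law and freeness for random matrices with symmetries or correlations. arXiv:math-ph/0505003, 2005.

I. Schur. Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. *Mathematische Zeitschrift*, 1, 1918.

V. Totik. Distribution of simple zeros of polynomials. *Acta Mathematica*, 170:1–28, 1993.
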